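# Agnostic Imitation Learning and the Helly Number: When Is Cubic Regret Necessary?

Claude

*Autonomous unpublished manuscript*

## Abstract

The RAIL algorithm of Judah, Fern and Dietterich imitates an expert over a horizon $T$ by repeatedly calling an i.i.d. active learner on the states of its current policy. Suppose that, on the state distribution of each policy in the class, some policy in the class predicts the expert with error $\epsilon^*$. RAIL then has regret about $T^3\epsilon^*$, a factor of $T$ more than the usual compounding of errors. We ask for which policy classes this factor is necessary. Our first contribution is an answer for every class: the regret of the best policy in the class is $\Theta(\min(k,T)\,T^2\epsilon^*)$ in the worst case, where $k$ is the Helly number of the class. The horizon dependence is therefore quadratic for linear policies of fixed dimension. It is cubic, for every learner, for a conjunction of two linear units in the plane. Our second contribution is a reduction that attains the optimal bound with $2T$ calls to the active learner. RAIL itself has cubic regret even for linear policies with three parameters.

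## 1 Introduction

An active imitation learner has a simulator and may ask an expert for the correct action at individual states. Judah et al. (2012) reduce this problem to i.i.d. active learning. Their algorithm, RAIL, starts from any policy in a class $H$. It then repeats one step $T$ times: run the active learner on the state distribution of the current policy, and adopt the result.

When the expert is not in $H$, their guarantee is stated in terms of

$$\epsilon^*=\sup_{\pi\in H}\ \inf_{g\in H}\ e(g,d_\pi),$$

where $e(g,d_\pi)$ is the rate at which $g$ mispredicts the expert on the states visited by $\pi$. If each call has excess error $\epsilon$, the regret is at most $(\epsilon^*+\epsilon)T^3$.

A small $\epsilon^*$ says that every supervised problem RAIL might pose has a good solution. It does not say that any policy is accurate on its *own* states, since the solution $g$ depends on $\pi$. The guarantee thus contains an existence theorem: if $\epsilon^*$ is small, then $H$ contains a good policy. This raises a question that comes before any algorithm. How good must that policy be, and what property of $H$ decides this?

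We approach the question through voting. View each expert trajectory as a voter who prefers policies that follow it for longer. A small $\epsilon^*$ means that every policy has a challenger preferred by almost all of the voters it does not fully satisfy. All policies can then be poor only if there is a Condorcet cycle with nearly unanimous majorities. We show that this is governed by the Helly number $k$ of $H$, the largest size of a minimal set of labeled examples that $H$ cannot fit.

Our first contribution is to determine the worst-case regret of the best policy in $H$. It is $\Theta(\min(k,T)\,T^2\epsilon^*)$ for every class, with absolute constants. For the probability of ever deviating from the expert, the optimal coefficient of $T\epsilon^*$ is determined to within an additive one. Our second contribution is a reduction, *RAIL with voting* (RAIL-V), that attains the optimal regret up to a constant without knowing $k$ or $\epsilon^*$. It makes the same kind of calls as RAIL, and twice as many. For linear policies with $d$ parameters, the kind used in the experiments of Judah et al., this replaces $T^3$ by $\min(d,T)\,T^2$, and no learner can do better.

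## 2 Related Work

Ross and Bagnell (2010) show that error $\epsilon$ on the expert's state distribution gives regret $T^2\epsilon$, and that this is tight. Judah et al. (2012, 2014) introduce RAIL and prove its cubic bound. We know of no earlier improvement of that bound in terms of $\epsilon^*$ for classifier policies, and of no matching lower bound.

Other agnostic guarantees use different benchmarks. Reductions to online learning (Ross et al., 2011; Li and Zhang, 2024) compete with a single policy that is accurate on the mixture of all the distributions generated during training. Analyses of misspecified behavior cloning (Foster et al., 2024; Rohatgi et al., 2025) compete with the policy whose trajectories are closest to the expert's. These results are informative once such a policy is known to exist, which is the issue studied here. Cheng and Boots (2018) do use a sup-inf constant like $\epsilon^*$. They bound the loss of the last iterate of value aggregation in terms of it, assuming a strongly convex loss and a state distribution that is sufficiently insensitive to the policy. We work with the zero-one loss and arbitrary dynamics.

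The Helly number of a hypothesis class was studied by Kane et al. (2019) and by Bousquet et al. (2020), who relate it to the sample complexity of proper PAC learning. Our $k$ is their hollow star number.

In social choice, Greenberg (1979) proves that voters with continuous convex preferences on a compact convex set of dimension $d$ always have an alternative that no challenger beats by more than a $d/(d+1)$ majority. This is the closest precedent for our Lemma 2. Our preferences are discontinuous and our classes need have no geometry, so we argue instead from the lemma of Scarf (1967), in the way it is used for fractional stable matchings in hypergraphs (Aharoni and Fleiner, 2003). Our lower bounds use Condorcet's cyclic profile. The analysis of RAIL-V borrows from interactive coding (Schulman, 1996) the idea that a good round advances one step and a bad round undoes at most one.

## 3 Problem Setup and Background

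Fix a finite action set $A$, a feature space $X$, and a class $H$ of at least two classifiers $X\to A$. An *instance* consists of:

- an MDP with state space $S$, initial distribution $I$ and rewards $R(s)\in[0,1]$;
- a feature map $\phi:S\to X$, which may give distinct states the same features;
- a deterministic expert $\pi^*:S\to A$.

Each $h\in H$ acts as a stationary policy, and we write $h(s)$ for $h(\phi(s))$. For a horizon $T\ge2$, let $V(\pi)$ be the expected sum of $R(s_1),\dots,R(s_T)$ under $\pi$, and let $d_\pi$ be the average of the distributions of these $T$ states. The regret of $\pi$ is $V(\pi^*)-V(\pi)$. We set $e(g,D)=\Pr_{s\sim D}[g(s)\ne\pi^*(s)]$ and define $\epsilon^*$ as in Section 1.

The learner can simulate policies of its choice, including history-dependent ones, and can query $\pi^*(s)$. Rewards are never observed. An agnostic active learner $L_a(\epsilon,\delta,D)$ draws unlabeled states from $D$ and makes at most $N_a(\epsilon,\delta)$ queries. With probability at least $1-\delta$ it returns $g\in H$ with $e(g,D)\le\inf_{h\in H}e(h,D)+\epsilon$.

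**Helly number.** A set of examples in $X\times A$ is *realizable* if some $h\in H$ fits all of them. A *hollow star* is a finite unrealizable set whose proper subsets are all realizable. For each example of a hollow star, some member of $H$ errs on that example and on no other in the star. The *Helly number* $k$ is the supremum of the sizes of hollow stars. Thus every finite unrealizable set has an unrealizable subset of size at most $k$. Two classifiers that differ at a point yield a hollow star of size two, so $2\le k\le\infty$. We write

$$\kappa=\min(k,T).$$

**First mistakes.** For a sequence $z$ of at most $T$ examples, let $\tau_z(h)$ be the position of the first one that $h$ mislabels, or $T+1$ if there is none. An expert trajectory gives the sequence $z=(\phi(s_t),\pi^*(s_t))_{t\le T}$. For a random expert trajectory, define

$$f(\pi)=\Pr[\tau_z(\pi)\le T],\qquad \ell(\pi,g)=\Pr\big[\tau_z(g)\le\min(\tau_z(\pi),T)\big],\qquad f^\circ=\inf_{\pi\in H}f(\pi).$$

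Here $f(\pi)$ is the probability that $\pi$ ever deviates from the expert, and $\ell(\pi,g)$ is the probability that $g$ deviates and does so no later than $\pi$.

**Uniform convergence.** We assume the usual measurability conditions, and that the error sets $\{(x,a):h(x)\ne a\}$ have finite VC dimension $v$, as PAC learnability requires. By Sauer's lemma, the events defining $f$ and $\ell$ each induce at most $(enT/v)^{2v}$ patterns on $n\ge v$ sequences. They therefore have VC dimension $O(v\log T)$. Consequently, for any distribution on sequences,

$$n(\alpha,\delta)=O\!\left(\frac{v\log T+\log(1/\delta)}{\alpha^2}\right)\tag{1}$$

samples estimate all their probabilities to within $\alpha$, with probability at least $1-\delta$.

## 4 The Price of Misspecification

We first bound the regret of the best policy in $H$, and then show that the bound cannot be improved for any class.

### 4.1 Upper Bound

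**Theorem 1.** *In every instance, $f^\circ\le\kappa T\epsilon^*$. Hence the infimum of the regret over $H$ is at most $\kappa T^2\epsilon^*$.*

The bound with $T$ in place of $\kappa$ is due to Judah et al. (2012). The new statement is that $k$ may be used instead. Unlike their argument, ours does not follow a chain of best responses. Section 5.1 shows that such a chain need never reach a good policy.

The proof uses two lemmas. The first restates Lemma 1 of Judah et al. and the idea behind their Lemma 2.

**Lemma 1.** *For all $\pi,g\in H$, the regret of $\pi$ is at most $Tf(\pi)$, and $\ell(\pi,g)\le T\,e(g,d_\pi)$.*

*Proof.* Couple a run of $\pi$ with an expert trajectory $z$ so that they share their first $\min(\tau_z(\pi),T)$ states. Their total rewards are equal if $\tau_z(\pi)=T+1$, and otherwise differ by at most $T$. On the event defining $\ell(\pi,g)$, the policy $g$ errs at a shared state. The expected number of errors of $g$ along a run of $\pi$ is $T\,e(g,d_\pi)$. □

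The second lemma finds a policy that no challenger beats too widely. We use the following form of the lemma of Scarf (1967). It is the case of a zero-one matrix in the formulation of Nguyen and Vohra (2018).

**Scarf's lemma.** *Let $Z$ be a finite set with capacities $\mu(z)>0$, and let $\mathcal C$ be a finite family of nonempty subsets of $Z$, with repetitions allowed. Suppose each $z$ strictly ranks the members of $\mathcal C$ that contain it. Then there are weights $\lambda_C\ge0$ with the following properties.*

1. *Every $z$ has $\sum_{C\ni z}\lambda_C\le\mu(z)$. Call $z$ saturated if equality holds.*
2. *Every $C\in\mathcal C$ contains a saturated $z$ that ranks each $C'\ni z$ with $\lambda_{C'}>0$ at least as high as $C$.*

**Lemma 2.** *Suppose $k<\infty$. Let $\mu$ be a finitely supported distribution on sequences of $T$ examples, and define $f_\mu$ and $\ell_\mu$ with respect to $\mu$. There is a $\pi\in H$ such that*

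$$f_\mu(\pi)\le k\,\ell_\mu(\pi,g)\qquad\text{for every }g\in H.$$

*Proof.* Let $Z$ be the support of $\mu$. A *conflict* $C$ is a set of at most $k$ sequences from $Z$, together with a length $t_z(C)\in\{1,\dots,T\}$ for each $z\in C$, such that the union of the prefixes of these lengths is unrealizable. Each $z$ ranks its conflicts by $t_z(C)$, with smaller lengths ranked higher and ties broken arbitrarily. Apply Scarf's lemma to the family of all conflicts, and set

$$b_z=\begin{cases}\max\{t_z(C):C\ni z,\ \lambda_C>0\}&\text{if $z$ is saturated,}\\ T+1&\text{otherwise.}\end{cases}$$

Keep the first $b_z-1$ examples of each $z$. We claim that the kept examples are realizable. If they are not, some $k$ or fewer of them are unrealizable. Choosing for each of these a sequence in which it was kept gives a conflict $C$ with $t_z(C)=b_z-1$ for all $z\in C$. By property 2, some saturated $z\in C$ has $t_z(C')\le b_z-1$ for every $C'\ni z$ of positive weight. This contradicts the definition of $b_z$.

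Let $\pi\in H$ fit the kept examples, so that $\tau_z(\pi)\ge b_z$ for all $z$. Then $\pi$ errs only on saturated sequences. Since a conflict has at most $k$ members,

$$f_\mu(\pi)\le\sum_{z\text{ saturated}}\mu(z)=\sum_{z\text{ saturated}}\ \sum_{C\ni z}\lambda_C\le k\sum_C\lambda_C .$$

Now fix $g\in H$ and let $Z_g=\{z:\tau_z(g)\le\min(\tau_z(\pi),T)\}$. Consider any conflict $C$ of positive weight. Because $g$ cannot fit all of its prefixes, some $z\in C$ satisfies

$$\tau_z(g)\le t_z(C)\le\min(b_z,T)\le\min(\tau_z(\pi),T).$$

So $Z_g$ meets every conflict of positive weight, and property 1 gives

$$\sum_C\lambda_C\le\sum_{z\in Z_g}\ \sum_{C\ni z}\lambda_C\le\mu(Z_g)=\ell_\mu(\pi,g).\qquad\square$$

*Proof of Theorem 1.* Fix $\alpha>0$, and suppose first that $k<\infty$. By (1), there is a finite sample of expert trajectories whose empirical distribution $\mu$ has $|f_\mu-f|\le\alpha$ and $|\ell_\mu-\ell|\le\alpha$ throughout $H$. Let $\pi$ be given by Lemma 2. By Lemma 1,

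$$f(\pi)\le k\inf_{g\in H}\ell(\pi,g)+(k+1)\alpha\le kT\epsilon^*+(k+1)\alpha.$$

For the bound with $T$, we repeat the argument of Judah et al. Take any $\pi_0\in H$, and for $j=1,\dots,T$ choose $\pi_j\in H$ with $e(\pi_j,d_{\pi_{j-1}})\le\epsilon^*+\alpha$. Outside the $T$ events that define $\ell(\pi_{j-1},\pi_j)$, induction gives $\tau_z(\pi_j)\ge j+1$. Hence $f(\pi_T)\le T^2(\epsilon^*+\alpha)$.

Letting $\alpha\to0$ in both bounds gives $f^\circ\le\kappa T\epsilon^*$. The regret bound follows from Lemma 1. □

### 4.2 Lower Bounds

**Theorem 2.** *For every class $H$ and every $T\ge3$, there is an instance with $\epsilon^*>0$ and $f^\circ\ge(\kappa-1)T\epsilon^*$. There is also an instance with $\epsilon^*>0$ in which every $\pi\in H$ has regret at least $\kappa T^2\epsilon^*/12$.*

This settles the question for learners that output a member of $H$. When a hollow star fits within half the horizon, leaving $H$ does not help either.

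**Theorem 3.** *Suppose $H$ has a hollow star of size $m$, where $2\le m\le T/2$. For every $N\ge1$ there is a distribution over instances with $\epsilon^*\le\frac1{(m-1)T}$ on which every learner making at most $N$ queries has expected regret at least $T/16$. This holds even if the learner knows the dynamics and may output any randomized, history-dependent policy.*

In both constructions the expert is optimal, and one wrong action followed by expert play loses at most one unit of reward. So the recoverability assumption under which Ross et al. (2011) obtain regret linear in $T$ does not improve the dependence on $\epsilon^*$.

Both proofs use the following instance $M(m,L)$. Take a hollow star $\{(x_j,y_j):j\in\mathbb Z_m\}$, let $h_j\in H$ err only on example $j$, and let $2\le L\le\min(m,T)$.

- There are $m-1$ tracks, indexed by $i=1,\dots,m-1$. Track $i$ has states $(i,0),\dots,(i,L)$. The initial state is $(i,0)$ for a uniformly random $i$.
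- State $(i,r)$ carries example $j=i+\min(r,L-1)\bmod m$. That is, it has feature $x_j$ and expert action $y_j$.
- For $r<L$, the expert's action leads to $(i,r+1)$, and every other action leaves the state unchanged.
- The states $(i,L)$ are absorbing and have reward 1. All other states have reward 0.

**Lemma 3.** *In $M(m,L)$ we have $\epsilon^*\le\frac1{(m-1)T}$. Every $\pi\in H$ has $f(\pi)\ge\frac{L-1}{m-1}$ and regret at least $\frac{(L-1)(T-L)}{m-1}$.*

*Proof.* Let $E\subseteq\mathbb Z_m$ be the set of examples that $\pi$ mislabels. It is nonempty because the star is unrealizable.

If $E=\mathbb Z_m$, then $\pi$ stays in its initial state and never meets example 0, so $e(h_0,d_\pi)=0$. Otherwise choose $j\notin E$ with $j-1\in E$. Since $L\ge2$, a non-initial state carrying example $j$ can be reached only after a correct action on example $j-1$. So $\pi$ meets example $j$ only if it starts in $(j,0)$, and it leaves that state at once. Hence $e(h_j,d_\pi)\le\frac1{(m-1)T}$.

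Any fixed member of $E$ occurs among the first $L$ states of at least $L-1$ tracks. On each such track, $\pi$ deviates and earns nothing, while the expert earns $T-L$. On no track does $\pi$ earn more than the expert. □

*Proof of Theorem 2.* Take a hollow star of size $m\ge\kappa$. Lemma 3 with $L=\kappa$ gives $f^\circ\ge(\kappa-1)T\epsilon^*$. With $L=\min(k,\lceil T/2\rceil)$ it gives regret at least $(L-1)(T-L)T\epsilon^*$, where $L-1\ge L/2\ge\kappa/4$ and $T-L\ge T/3$. In both cases $f^\circ>0$, so $\epsilon^*>0$ by Theorem 1. □

*Proof of Theorem 3.* Start from $M(m,m)$ and replace the absorbing states by a quiz that continues forever. Each quiz state shows a fresh uniformly random question $u\in\{1,\dots,2N\}$ and records the previous question and answer, if any. The expert answers $\sigma(u)$, where $\sigma$ is a uniformly random map from questions to two fixed actions. The reward is 1 if the recorded answer agrees with $\sigma$, and 0 otherwise. All quiz states have the same feature. The dynamics do not depend on $\sigma$.

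Every track contains the whole star, so no policy in $H$ reaches the quiz. The bound on $\epsilon^*$ from Lemma 3 therefore still holds.

At most $T-m-1$ answers can be rewarded within the horizon, and the expert collects all of these rewards. Condition on everything seen in training. At least $N$ questions were never queried, and their answers remain uniform and independent of a run of the output policy. So each answer that policy gives is correct with probability at most $3/4$. Its expected regret is at least $(T-m-1)/4\ge T/16$. □

## 5 An Optimal Reduction to I.I.D. Active Learning

Theorem 1 shows that a good policy exists. We now turn to finding one.

### 5.1 RAIL Does Not Adapt to the Class

**Proposition 1.** *Let $H$ be the affine halfplane classifiers on $\mathbb R^2$, and let $T\ge6$. There is an instance with $\epsilon^*\le6/T^2$ in which some policy in $H$ has zero regret. Yet from a suitable initial policy, every iterate of RAIL has regret at least $T/2\ge T^3\epsilon^*/12$, even if every call returns an exact error minimizer.*

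*Proof.* Let $m=\lfloor T/2\rfloor$ and place distinct points $x_j$, $j\in\mathbb Z_m$, on a circle. Let $h_\emptyset\in H$ choose action 1 at all of them, and let $h_j\in H$ choose action 2 at $x_j$ only. Build tracks as in $M(m,m)$, now for all $m$ values of $i$, with expert action 1 throughout.

We change the effect of a wrong action in a non-absorbing track state with feature $x_j$. It now leads to an absorbing state with feature $x_j$ and expert action 1. With probability $2/m$, it first passes for one step through a *decoy* with feature $x_{j+1}$ and expert action 2. The new states have reward 0.

The policy $h_\emptyset$ has zero regret and errs only at decoys. So $\epsilon^*\le2/(mT)\le6/T^2$.

The policy $h_j$ errs on every track by time $m<T$. Under $d_{h_j}$, the feature $x_{j+1}$ has mass $1/(mT)$ with action 1 and mass $2/(mT)$ with action 2. Every other $x_i$ has positive mass, all with action 1. Thus every exact minimizer agrees with $h_{j+1}$ on all $m$ points. Started at $h_0$, RAIL cycles through policies equivalent to $h_1,h_2,\dots$, and each has regret $T-m$. □

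Without the decoys this instance is realizable, and $h_{j+1}$ is an admissible answer on $d_{h_j}$ at accuracy $\epsilon=2/(mT)$. So the realizable bound $\epsilon T^3$ for RAIL is also tight.

### 5.2 RAIL with Voting

RAIL cycles because each iteration may undo old progress on a few trajectories, and those trajectories then start over. RAIL-V treats the answer of $L_a$ as a vote, so that one wrong answer undoes only one step of progress.

Iteration $i$ produces a rollout policy $\pi_i$ and an answer $g_i$. A *path* is a sequence $(s_1,a_1,\dots,s_t,a_t)$ with $1\le t\le T$. Iteration $i$ *endorses* the path if

$$g_i(s_r)=a_r\ \text{ for all } r\le t,\qquad \pi_i(s_r)=a_r\ \text{ for all } r<t.$$

A path is *trusted at iteration $j$* if, for some $i<j$, more than half of the iterations $i,\dots,j-1$ endorse it. Nonempty prefixes of a trusted path are trusted.

A *guided run* at iteration $j$ starts at $s_1\sim I$. At each step it takes the lowest-numbered action that makes its path trusted. It stops when there is no such action, or after $T$ actions. The result is a possibly empty sequence of examples, produced by the simulator without any query.

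Let $n=n(T\epsilon,\frac{\delta}{6T})$ be as in (1). For $j=1,\dots,2T$, RAIL-V does the following.

1. Generate $n$ guided runs. Choose $\pi_j\in H$ to minimize the number of these runs on which it disagrees with at least one action.
2. Set $g_j=L_a(\epsilon,\frac{\delta}{6T},d_{\pi_j})$.
3. Run $\pi_j$ a further $n$ times. Let $q_j$ be the fraction of these runs that contain a state where $g_j$ and $\pi_j$ disagree.

It returns the policy $\hat\pi=\pi_j$ with the smallest $q_j$.

**Theorem 4.** *RAIL-V makes at most $2T\cdot N_a(\epsilon,\frac\delta{6T})$ queries. With probability at least $1-\delta$, it returns a stationary policy $\hat\pi\in H$ with*

$$f(\hat\pi)\le4f^\circ+22\,T\epsilon^*+32\,T\epsilon,$$

*and hence*

$$V(\hat\pi)\ge V(\pi^*)-(4\kappa+22)\,T^2\epsilon^*-32\,T^2\epsilon .$$

By Theorem 2, the coefficient of $\epsilon^*$ is within a constant factor of the best possible for a policy in $H$. The coefficient of $\epsilon$ is quadratic for every class. As in RAIL, $L_a$ is called only on distributions $d_\pi$ with $\pi\in H$, so any label savings it achieves on those distributions carry over.

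For the proof, fix all the $\pi_j$ and $g_j$, and consider one expert trajectory $z$. Let $D_j\in\{0,\dots,T\}$ be the length of the longest prefix of $z$ that is trusted at iteration $j$. Call iteration $j$

- *corrupt* if $\tau_z(g_j)\le\min(\tau_z(\pi_j),T)$;
- *misled* if, for some $i<j$, more than half of the iterations $i,\dots,j-1$ are corrupt;
- *bad* if it is corrupt or $\tau_z(\pi_j)\le D_j$, and *good* otherwise.

The *counter* of a property of iterations is defined by $c_1=0$, with $c_{j+1}=c_j+1$ if iteration $j$ has the property and $c_{j+1}=\max(c_j-1,0)$ otherwise. By induction, $c_j$ is the largest excess of iterations with the property over those without it, among windows $i,\dots,j-1$, including the empty window. So $c_j>0$ exactly when the property holds for a strict majority of some such window.

**Lemma 4.** *The number of misled iterations is at most twice the number of corrupt ones. If $j$ is not misled, then no path obtained from a prefix of $z$ by changing its last action is trusted at iteration $j$.*

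*Proof.* If the counter of corrupt iterations is positive at $j$, then its value changed between $j-1$ and $j$. It rises once per corrupt iteration and cannot fall more often than it rises. This proves the first claim.

An iteration $i$ that endorses an altered prefix of length $t$ has $\tau_z(g_i)=t\le\min(\tau_z(\pi_i),T)$, so it is corrupt. A window that makes this path trusted would therefore make $j$ misled. □

**Lemma 5.** *If $B$ of the $2T$ iterations are bad, then at most $2B$ iterations $j>T$ have $\tau_z(\pi_j)\le T$.*

*Proof.* Let $W_j$ be the counter of good iterations. Let $c^t_j$ be the counter of iterations that endorse the length-$t$ prefix of $z$. We show by induction on $j$ that

$$c^t_j\ge W_j-t+1\qquad(1\le t\le T).\tag{2}$$

This holds for $j=1$. Whenever it holds, it implies $D_j\ge\min(W_j,T)$.

Suppose $j$ is good. Then $\tau_z(\pi_j)\ge D_j+1$ and $\tau_z(g_j)>\min(D_j+1,T)$. So iteration $j$ endorses every prefix of length $t\le\min(W_j+1,T)$, and for these $t$ both sides of (2) rise by one. For larger $t$, the new right side is at most zero.

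Suppose $j$ is bad. If $W_j\ge1$, the right side falls by one and the left side by at most one. If $W_j=0$, the right side remains at most zero. This proves (2).

Call $j$ *finished* if it is good and $W_j\ge T$. A finished iteration has $D_j=T$, and hence $\tau_z(\pi_j)=T+1$. The quantity $\min(W_j,T)$ starts at zero and never exceeds $T$. It rises by one at each good unfinished iteration, is unchanged at each finished one, and falls by at most one at each bad one. So at most $T+B$ iterations are good and unfinished, and at most $T+2B$ are unfinished in all. The first $T$ iterations are among them, since $W_j\le j-1$. □

*Proof of Theorem 4.* Put $\alpha=T\epsilon$ and $\eta=T(\epsilon^*+\epsilon)$. Let $F_j(h)$ be the probability that $h$ disagrees with a guided run at iteration $j$, and let $Q_j$ be the probability that $q_j$ estimates.

Conditionally on the past, each of the $6T$ steps meets its guarantee with probability at least $1-\frac{\delta}{6T}$. Using (1) and Lemma 1, we obtain with probability at least $1-\delta$ that for all $j$,

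$$F_j(\pi_j)\le\inf_{h\in H}F_j(h)+2\alpha,\qquad \ell(\pi_j,g_j)\le\eta,\qquad |q_j-Q_j|\le\alpha .$$

Fix such an outcome. All remaining probabilities refer to a fresh expert trajectory $z$.

Iteration $j$ is corrupt with probability $\ell(\pi_j,g_j)\le\eta$. Let $p_j$ be the probability that it is misled. Lemma 4 gives $\sum_jp_j\le4T\eta$.

Couple a guided run at iteration $j$ with $z$, so that their states agree as long as all earlier actions agree. If $j$ is not misled, Lemma 4 shows that the guided run is exactly the prefix of $z$ of length $D_j$. Hence $|F_j(h)-\Pr[\tau_z(h)\le D_j]|\le p_j$ for every $h\in H$. Since $D_j\le T$, it follows that

$$\Pr[\tau_z(\pi_j)\le D_j]\le\inf_{h\in H}F_j(h)+2\alpha+p_j\le f^\circ+2\alpha+2p_j .$$

Adding the probability of being corrupt and summing over $j$ gives

$$\mathbb E[B]\le2T(f^\circ+2\alpha+\eta)+8T\eta=2T(f^\circ+2\alpha+5\eta).$$

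By Lemma 5, $\sum_{j>T}f(\pi_j)\le2\,\mathbb E[B]$. So some $j$ has $f(\pi_j)\le4f^\circ+8\alpha+20\eta$.

Finally, couple a run of $\pi_j$ with $z$ as in Lemma 1, and suppose $j$ is not corrupt. If $\pi_j$ deviates, then $g_j$ is correct at the first deviation, so the two disagree there. If $\pi_j$ never deviates, then neither does $g_j$, and they agree throughout. Thus $|Q_j-f(\pi_j)|\le\eta$ for every $j$. Selecting the smallest $q_j$ therefore loses at most $2(\eta+\alpha)$, and

$$f(\hat\pi)\le4f^\circ+10\alpha+22\eta=4f^\circ+22T\epsilon^*+32T\epsilon .$$

Theorem 1 and Lemma 1 give the bound on $V(\hat\pi)$. □

## 6 Examples

**Linear Policies.** Here a feature $x=(x_a)_{a\in A}$ gives a vector in $\mathbb R^d$ for each action. The policies are $h_w(x)=\arg\max_a w\cdot x_a$ for $w\in\mathbb R^d$, with ties going to the lowest-numbered action.

**Corollary 1.** *For linear policies, $k=d+1$. For $T\ge4$ and $0<\gamma<1$, the best expected regret that a learner with a finite query budget can guarantee over all instances with $\epsilon^*\le\gamma$ is*

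$$\Theta\big(\min\{T,\ \min(d,T)\,T^2\gamma\}\big).$$

*Proof.* The weights that fit a given example form a convex subset of $\mathbb R^d$, so Helly's theorem gives $k\le d+1$.

For $2\le m\le d+1$, let $u_1,\dots,u_m$ be the vertices of a regular simplex centered at the origin. Let example $i$ assign $u_i$ to action 2 and the zero vector to all other actions, and label it with action 2. It is fitted exactly when $w\cdot u_i>0$. No $w$ fits all $m$ examples, since $\sum_iu_i=0$, while $w=-u_i$ fits all but the $i$th. So there are hollow stars of all these sizes.

The upper bound on regret is Theorem 4 with $\epsilon=\delta=\gamma$, together with the trivial bound $T$. For the lower bound, apply Theorem 3 with $m=\min(d+1,\lfloor T/2\rfloor)$, and let $p=\min(1,(m-1)T\gamma)$. With probability $1-p$, start instead in an absorbing state with all-zero features and expert action 1. Every $h_w$ is correct there. This multiplies both $\epsilon^*$ and the regret by $p$, so $\epsilon^*\le\gamma$ and the expected regret is at least $pT/16$. □

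**Two Linear Units.** Now let $H$ consist of the indicators of intersections of two open halfplanes in $\mathbb R^2$. This class has six parameters.

**Corollary 2.** *For this class and $T\ge20$, every learner with a finite query budget has expected regret at least $T/16$ on some instance with $\epsilon^*=O(1/T^2)$. In particular, regret $\Omega(T^3\epsilon^*)$ is unavoidable.*

*Proof.* Let $s=2r+1$ be the largest odd integer not exceeding $T/4$. Label the vertices $u_j$, $j\in\mathbb Z_s$, of a regular $s$-gon on the unit circle negative. Label the $s$ midpoints $(u_j+u_{j+r})/2$ positive.

If these examples were realizable, the complement of one of the two halfplanes would contain at least $r+1$ vertices. These vertices are consecutive, so the complement would also contain a positive midpoint. This is impossible.

If any one vertex is removed, the rest split into two arcs of $r$ vertices. Each arc lies on or beyond a line at distance $\cos(\pi(r-1)/s)$ from the origin, while the midpoints have the smaller norm $\cos(\pi r/s)$. So the remaining examples are realizable.

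A minimal unrealizable subset must therefore contain all $s$ vertices. It is a hollow star of size between $s$ and $2s\le T/2$, and Theorem 3 applies. □

## 7 Summary

We asked when the cubic horizon factor in the agnostic guarantee of RAIL is necessary. For every class, the worst-case regret of the best policy is $\Theta(\min(k,T)\,T^2\epsilon^*)$, where $k$ is the Helly number. Parameter count does not decide the matter, since one linear unit in the plane gives $T^2$ and two give $T^3$. RAIL can have cubic regret even when $k$ is constant, whereas RAIL-V attains the optimal order with $2T$ calls to an i.i.d. active learner.

Our guarantees concern queries and simulator calls, not running time. RAIL-V solves a zero-one minimization over $H$, and we do not know whether its bound for linear policies can be attained in time polynomial in $d$. We also leave open the optimal regret of learners that may leave $H$ when all the large hollow stars of $H$ are much longer than the horizon.
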